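# The price of hidden curvature in online learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online gradient methods achieve logarithmic regret even when only some of the losses are strongly convex, provided that the learner is told the curvature of each loss. We determine what it costs not to be told. We study the convex repeated game with Lipschitz losses on a bounded set, in which the opponent moves second and the learner sees one subgradient per round. An unknown $1/b$ fraction of every prefix of the losses is $\lambda$-strongly convex. With the curvature revealed, the regret is $O((b/\lambda)\log T)$. Without it, existing guarantees are of order $\sqrt T$.

We prove that the minimax regret with hidden curvature is $b^{\Theta(b)}\lambda^{-1}\log T$ for large $b$ and sufficiently long horizons. The upper bound is deterministic and independent of the dimension. A variant that knows none of $b$, $\lambda$ and $T$ attains the same bound, with a polynomial dependence on $1/\lambda$. The lower bound holds in one dimension, even for randomized learners. For $\lambda=1$, these results locate a threshold. The minimax regret is $T^{o(1)}$ if $b=o(\log T/\log\log T)$, and $T^{1/2-o(1)}$ if $b\ge 9\log T/\log\log T$.

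## 1. Introduction

Consider a learner who faces 1-Lipschitz convex losses $f_1,\dots,f_T$ on a set of diameter 1, where $f_t$ is $\lambda_t$-strongly convex and $\lambda_t$ may be zero. Adaptive online gradient descent (Bartlett et al., 2008) and proximal regularization (Do et al., 2009) guarantee regret of order

$$\min_{\tau\ge0}\Big[\tau+\sum_{t=1}^T\frac1{\tau+\lambda_1+\dots+\lambda_t}\Big].\tag{1}$$

Only the accumulated curvature matters in (1). If one loss in every $b$ is $\lambda$-strongly convex, the bound is $O((b/\lambda)\log T)$, even when all the other losses are linear. Bounds of this form are minimax optimal for a given sequence of cumulative curvatures (Charikar et al., 2026), and they have counterparts under bandit feedback (Luo et al., 2022).

The two methods above read $\lambda_t$ after every round. A subgradient does not reveal this number, and *universal* algorithms were developed to do without it (van Erven & Koolen, 2016; Cutkosky & Orabona, 2018; Wang et al., 2019). Their logarithmic guarantees, however, ask that every loss be curved. When $k$ losses are flat, Kamijima and Ito (2024) obtain regret $O(\lambda^{-1}\log T+\sqrt{k\log T})$. They also show that $\sqrt k$ is necessary if the flat losses may be placed anywhere. The recent bound of Asgari (2026) likewise charges for every round whose curvature falls below a chosen level. When just every other loss is flat, these bounds are of order at least $\sqrt T$, while (1) is logarithmic.

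In this paper, we ask whether accumulated curvature remains useful when the learner cannot tell which rounds supply it. Suppose that a $1/b$ fraction of every prefix of the losses is $\lambda$-strongly convex. We prove the following.

- **Logarithmic regret survives.** A deterministic algorithm with one subgradient per round has regret $b^{O(b)}\lambda^{-1}\log T$ for $b\ge2$, in every dimension (Theorem 1).
- **No parameters are needed.** One algorithm has regret $(2b^b/\lambda)^{O(1)}\log T$ for all $b$ and $\lambda$ simultaneously (Theorem 2).
- **The factor $b^{\Theta(b)}$ is unavoidable** for large $b$ and $T$ (Theorem 3 and Corollary 2).

Hiding the curvature therefore changes the factor $b$ into $b^{\Theta(b)}$. When $b$ is a large enough constant multiple of $\log T/\log\log T$ and $\lambda=1$, it raises the regret from $O(\log^2T)$ to $T^{1/2-o(1)}$ (Corollary 3). Up to the $o(1)$, no larger separation is possible, since ignoring curvature gives $O(\sqrt T)$ (Zinkevich, 2003). Complete proofs appear in the appendix.

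## 2. Preliminaries

Let $S$ be a closed convex set of diameter at most 1 in a Euclidean space, and let $\Pi_S$ denote projection onto it. We write $[x]_+=\max(x,0)$. Logarithms are natural unless a base is shown, and $C$ denotes an absolute constant.

In round $t$, the learner plays $w_t\in S$. The opponent sees $w_t$ and chooses a convex function $f_t$ on $S$. The learner receives a subgradient $h_t\in\partial f_t(w_t)$ with $\|h_t\|\le1$. Our lower bound also allows the learner to see $f_t(w_t)$. The regret is

$$\sum_{t=1}^T f_t(w_t)-\min_{u\in S}\sum_{t=1}^T f_t(u).$$

Let $b\ge1$ be an integer and let $0<\lambda\le1$. We call the losses **$(b,\lambda)$-curved** if there is a set $H$ of rounds such that

$$|H\cap\{1,\dots,t\}|\ge\lfloor t/b\rfloor\qquad\text{for all }t\le T,\tag{2}$$

and $f_t$ is $\lambda$-strongly convex for every $t\in H$. In particular,

$$f_t(w_t)-f_t(u)\le\langle h_t,w_t-u\rangle-\tfrac\lambda2\|w_t-u\|^2\qquad(t\in H).\tag{3}$$

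We call the rounds in $H$ *curved*. The set $H$ is never revealed. Our upper bounds use (3) only at the comparator $u$.

Let $\mathcal V_T(b,\lambda)$ be the minimax expected regret of randomized learners against $(b,\lambda)$-curved losses, for the worst set $S$. In this definition the learner may know $b$, $\lambda$ and $T$. For gradient bound $G$, diameter $D$ and $\lambda\le G/D$, replace $\lambda$ by $\lambda D/G$ and multiply the regret by $GD$.

## 3. Proximal learning with hidden curvature

We first remove the constraint, using the distance penalty of Cutkosky and Orabona (2018). Our algorithms maintain a point $y_t$ within distance 1 of $S$ and play $w_t=\Pi_S[y_t]$. Let $\nu_t$ be the unit vector along $y_t-w_t$, or zero if $y_t=w_t$. We update $y_t$ using

$$g_t=(h_t+2\nu_t)/3,\qquad\|g_t\|\le1.$$

Fix $u\in S$ and put $\mu=\lambda/12$. For a set $I$ of rounds, define

$$\mathcal D(I)=\sum_{t\in I}\langle g_t,y_t-u\rangle-\mu\sum_{t\in I\cap H}\|y_t-u\|^2.\tag{4}$$

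**Lemma 1.** *For every $I$, $\sum_{t\in I}(f_t(w_t)-f_t(u))\le3\mathcal D(I)$.*

The difficulty lies in the last sum of (4). The opponent may arrange that the curved rounds are exactly those in which $y_t$ is near $u$. If the iterates keep returning to several distant places, this sum can be small for a comparator at any one of them. Our algorithm prevents such visits from continuing indefinitely.

### 3.1. Regret bound for one stage

Let $\mathrm{Descent}(c,r)$ denote projected gradient descent with step size $\eta$ on the ball of center $c\in S$ and radius $r\le1$, started at $c$. Suppose that it runs for $N$ rounds. Let $s$ be the sum of the vectors $g_t$ that it receives, and let $y^+$ be its next iterate. Write

$$d=\|u-c\|,\qquad\Lambda=\sum_t\langle g_t,y_t-u\rangle.$$

**Lemma 2.** *Let $\beta\ge1/(2\eta)$.*

*(a) If $d\le r$, then*
$$\Lambda\le\frac{d^2-\|y^+-u\|^2}{2\eta}+\frac{\eta N}2\le\frac{d^2}{\eta}+\frac{\eta N}2-\frac{\|y^+-c\|^2}{4\eta}.$$

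*(b) If $\|s\|\le2\beta r$, then*
$$\Lambda\le\frac{d^2}{2\eta}+\frac{\eta N}2+\beta[d^2-r^2]_+.$$

*(c) If $2\beta r<\|s\|\le2\beta r+1$ and $v=c-rs/\|s\|$, then*
$$\Lambda\le\frac{d^2}{2\eta}+\frac{\eta N}2+\beta[d^2-r^2]_++2-\beta\|u-v\|^2.$$

Part (c) gives us a source of curvature that we can observe. A large gradient sum, together with the roundness of the ball, produces a negative quadratic term centered at a known point. The cost is the term $\beta[d^2-r^2]_+$, which is incurred for comparators outside the ball.

### 3.2. Choosing the radii

We divide time into epochs. An epoch that starts after round $n$ has a proximal center $c\in S$ and uses the parameters

$$K=3b,\quad W=K^K,\quad\epsilon=\frac1{24KW},\quad\kappa=\frac{\mu\epsilon^2}{KW},\quad\tau=\kappa n,\quad\eta=\frac{4K}\tau.\tag{5}$$

We also put $A=2KW/\kappa+2$. The epoch has at most $K$ stages and ends no later than round $Wn$.

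> **Algorithm 1** One epoch of shrinking-ball proximal descent
>
> **input** Number of elapsed rounds $n$, center $c$
>
> 1. *Stage 0.* Run $\mathrm{Descent}(c,1)$ in rounds $n+1,\dots,Kn$.
> 2. For $j=1,\dots,K-1$, let $\rho_j$ be the $(jn)$th largest of the distances $\|y_t-c\|$ seen in stage 0. Set $r_j=(1-2\epsilon)\rho_j$.
> 3. **for** $j=1,\dots,K-1$ **do**
>    - *Stage $j$.* Run $\mathrm{Descent}(c,r_j)$ in rounds $K^jn+1,\dots,K^{j+1}n$.
>    - As soon as the gradient sum $s$ of this stage satisfies $\|s\|>2W\tau r_j$, end the epoch and **return** $c'=\Pi_S[c-r_js/\|s\|]$.
> 4. **return** $c'=c$.

To play the whole game, we play any $c\in S$ in round 1 and then run epochs consecutively. Each epoch uses the center returned by its predecessor. The alternation between shrinking a region and moving its center is familiar from trust region bundle methods (Schramm & Zowe, 1992). Here the radii are quantiles of the algorithm's own past displacements.

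We say that $u$ is *paid for* once the current epoch has contained $n$ curved rounds with $\|y_t-u\|\ge\epsilon d$.

**Lemma 3.** *If $u$ is not paid for when stage $j\ge1$ begins, then $[d^2-r_j^2]_+\le6\epsilon d^2$. If all $K$ stages are completed, then $u$ is paid for.*

Thus a comparator that lies well outside the current ball has already collected enough hidden curvature to cover its exclusion. This leads to our main inequality.

**Proposition 1.** *If the losses are $(b,\lambda)$-curved, then every finished epoch $I$ satisfies*

$$\mathcal D(I)\le\frac\tau2\|u-c\|^2-W\tau\|u-c'\|^2+A.\tag{6}$$

*Every initial segment of an epoch satisfies (6) without the negative term.*

The next epoch has proximal weight at most $W\tau$, so these inequalities telescope.

**Theorem 1.** *For $(b,\lambda)$-curved losses and every $T$, repeated application of Algorithm 1 has regret at most*

$$C\,(3b)^{12b+4}\,\frac{1+\log T}{\lambda}.$$

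A round requires one subgradient, one projection onto $S$ and a constant number of vector operations. In addition, each epoch sorts one list of scalars and makes at most one further projection.

### 3.3. An optimistic strategy

Algorithm 1 requires $b$ and $\lambda$. The usual doubling trick is unavailable, because a violation of (2) cannot be observed. We borrow from Do et al. (2009) the idea of starting with an optimistic guess and revising it when the iterates travel far. In our setting, Lemma 2(a) shows that a long excursion earns negative regret. We use this gain to pay for a more cautious guess.

At *level* $\ell\ge1$, we use the parameters (5) with $b$ replaced by $\ell$ and $\mu$ replaced by $1/W_\ell$, where $W_\ell=(3\ell)^{3\ell}$. We mark these parameters with a subscript $\ell$ and put $P_\ell=2A_\ell^2$.

> **Algorithm 2** Optimistic shrinking-ball descent
>
> Play any $c\in S$ in round 1 and set $\ell=1$. Repeat the following epoch, using the level-$\ell$ parameters for the current $n$.
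>
> 1. Begin stage 0. The first time that $\|y^+-c\|^2\ge4\eta A_\ell$, restart $\mathrm{Descent}(c,1)$ for the rest of stage 0.
> 2. *Reset.* If stage 0 ends without a restart, end the epoch, keep $c$ and set $\ell\leftarrow1$.
> 3. *Promotion.* If the restarted run reaches $\|y^+-c\|^2\ge4\eta P_{\ell+1}$, end the epoch at once, keep $c$ and set $\ell\leftarrow\ell+1$.
> 4. *Ordinary epoch.* Otherwise, perform steps 2–4 of Algorithm 1, set $c\leftarrow c'$ and keep $\ell$.

**Theorem 2.** *For all $b$, $\lambda$ and $T$, the regret of Algorithm 2 on $(b,\lambda)$-curved losses is at most*

$$(2b^b/\lambda)^C(1+\log T).$$

In particular, we recover the logarithmic rate of (1) whenever curvature accumulates at a linear rate, without observing any $\lambda_t$.

**Corollary 1.** *Suppose that $f_t$ is $\lambda_t$-strongly convex with $0\le\lambda_t\le1$, and that $\lambda_1+\dots+\lambda_t\ge\alpha t$ for all $t\le T$ and some $\alpha>0$. Then Algorithm 2 has regret at most $(2/\alpha)^{C/\alpha}(1+\log T)$.*

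## 4. Lower bounds

Algorithm 1 shrinks its ball about $b$ times, and each stage multiplies the elapsed time by about $b$. We now show that the resulting factor $b^{\Theta(b)}$ belongs to the problem.

### 4.1. Indistinguishable losses

Let $S=[-\frac12,\frac12]$ and $q_a(w)=\frac\lambda2(w-a)^2$. A *plan* is a finite list of instructions, fixed before play. Each instruction is of one of three kinds.

- In a *curved round with target $a\in S$*, the loss is $q_a$.
- In a *flat round with target $a\in S$*, the loss is the tangent line of $q_a$ at $w_t$.
- In a *sign round*, the loss is $\sigma w$ for a specified $\sigma\in\{-1,1\}$.

A plan is *admissible* if its curved rounds satisfy (2) throughout its length. Curved and flat rounds with the same target give the same value and derivative at $w_t$. Exchanging one for the other therefore leaves the distribution of the learner's play unchanged.

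Fix integers $k,p\ge1$ with $16k\le b$ and $2^{p+3}\le b$, and put

$$\gamma=10p+1,\qquad M=\frac1{300\lambda}\Big(\frac{2^p}{\gamma^4}\Big)^k,\qquad Q=6\cdot2^{pk}.\tag{7}$$

**Lemma 4.** *Fix a possibly randomized learner. Suppose that an admissible plan of length $n\ge4k$ gives expected regret $V$ against a point $u_0$, and that $S$ contains every point within $\sqrt{M/(\lambda n)}$ of $u_0$. Then some admissible extension, of length between $2n$ and $Qn$, gives expected regret at least $V+M$ against one of these points.*

The construction uses $k+1$ nested pairs of candidate comparators. The opponent keeps the inner candidates eligible by making each of them the target often enough. Meanwhile the outermost eligible pair acts as a shield. The learner must keep its regret small against both ends, and so it cannot build much of a lead against any point between them.

Each pair provides a shield while time grows by a factor $2^p$, and the next pair then takes over. At the end, two candidates remain and the learner's lead is too small to absorb a run of random signs.

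### 4.2. The minimax regret

Applying Lemma 4 repeatedly gives the following bound.

**Theorem 3.** *For all $k$ and $p$ as in (7),*

$$\mathcal V_T(b,\lambda)\ge M\big(\lfloor\log_Q(\lambda^2T)\rfloor-1\big).$$

Combining this with Theorem 1 gives our two conclusions.

**Corollary 2.** *There is an absolute constant $b_0$ such that, for $b\ge b_0$, $0<\lambda\le1$ and $T\ge\max(b^{2b},\lambda^{-4})$,*

$$b^{\,b/17}\,\frac{\log T}\lambda\;\le\;\mathcal V_T(b,\lambda)\;\le\;b^{\,13b}\,\frac{\log T}\lambda.$$

**Corollary 3.** *Let $T\to\infty$. If $b=o(\log T/\log\log T)$, then $\mathcal V_T(b,1)\le T^{o(1)}$. If $b\ge9\log T/\log\log T$, then $\mathcal V_T(b,1)=T^{1/2-o(1)}$.*

## 5. Discussion

Bartlett et al. (2008) and Do et al. (2009) showed that curvature collected in some rounds can stabilize learning in the others. Our results show that this remains true when the learner never finds out where the curvature was. Any fixed positive density in every prefix gives logarithmic regret. The price of not knowing is superexponential in the inverse density, and it consumes almost the entire benefit at density of order $\log\log T/\log T$.

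The results have several limits. The constants in our algorithms are far too large for practical use, and we have not determined the constant in the exponent of $b^{\Theta(b)}$. Algorithm 2 depends polynomially, rather than linearly, on $1/\lambda$. We do not claim an $O(\sqrt T)$ guarantee for either algorithm when (2) fails.

Finally, the lower bound uses the order of play, since a flat loss depends on $w_t$. Against a deterministic learner, the whole sequence can be fixed in advance. The bound does not cover additional queries, or a randomized learner whose current move is concealed from the opponent.

## Appendix: Proofs

We repeatedly use the inequality $\|x+z\|^2\ge\frac12\|x\|^2-\|z\|^2$.

### A.1. Proof of Lemma 1

Let $e=\|y_t-w_t\|\le1$. The projection property gives $\langle\nu_t,w_t-u\rangle\ge0$. Hence

$$3\langle g_t,y_t-u\rangle\ge\langle h_t,w_t-u\rangle-e+2e.$$

By convexity, this proves the claim for a round outside $H$. For $t\in H$, we have

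$$-\tfrac\lambda2\|w_t-u\|^2\le-\tfrac\lambda4\|y_t-u\|^2+\tfrac\lambda2e^2\le-3\mu\|y_t-u\|^2+e.$$

Substituting into (3) completes the proof. ∎

### A.2. Proof of Lemma 2

For $u$ in the ball, nonexpansiveness of the projection gives

$$\|y_{t+1}-u\|^2\le\|y_t-u\|^2-2\eta\langle g_t,y_t-u\rangle+\eta^2.$$

Summing proves the first inequality in (a), as in Zinkevich (2003). The second follows from $\|y^+-u\|^2\ge\frac12\|y^+-c\|^2-d^2$.

For (b), apply the first inequality of (a) to the projection of $u$ onto the ball. Replacing this projection by $u$ costs at most

$$\|s\|\,[d-r]_+\le2\beta r[d-r]_+\le\beta[d^2-r^2]_+.$$

For (c), put $z=s/\|s\|$, so that $rz=c-v$. Applying (a) to $v$ and using $\|u-v\|\le2$, we get

$$\Lambda\le\frac{r^2}{2\eta}+\frac{\eta N}2-\|s\|\langle z,u-v\rangle\le\frac{r^2}{2\eta}+\frac{\eta N}2+2-2\beta\langle c-v,u-v\rangle.$$

Now $2\langle c-v,u-v\rangle=r^2+\|u-v\|^2-d^2$, and

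$$\frac{r^2}{2\eta}+\beta(d^2-r^2)=\frac{d^2}{2\eta}+\Big(\beta-\frac1{2\eta}\Big)(d^2-r^2)\le\frac{d^2}{2\eta}+\beta[d^2-r^2]_+.\qquad∎$$

### A.3. Proof of Lemma 3

By (2), a completed stage $i$ contains at least $K^{i+1}n/b-K^in\ge2n$ curved rounds. Let $J=[(1-\epsilon)d,(1+\epsilon)d]$.

Suppose first that $J$ contains no $\rho_i$. The stage-0 distances that lie in $J$ have consecutive ranks, and none of these ranks is a multiple of $n$. There are therefore fewer than $n$ of them. So at least $n$ curved rounds of stage 0 satisfy

$$\|y_t-u\|\ge\big|\,\|y_t-c\|-d\,\big|\ge\epsilon d,$$

and $u$ is paid for after stage 0.

Otherwise, some $\rho_i$ lies in $J$. Then $r_i\le(1-2\epsilon)(1+\epsilon)d\le(1-\epsilon)d$. Every iterate of stage $i$ is at distance at least $\epsilon d$ from $u$, so $u$ is paid for once stage $i$ is completed. This proves the second assertion.

If $u$ is not paid for when stage $j$ begins, we are in the second case with $i\ge j$. Thus

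$$r_j\ge r_i\ge(1-2\epsilon)(1-\epsilon)d\ge(1-3\epsilon)d,$$

which gives $d^2-r_j^2\le6\epsilon d^2$. ∎

### A.4. Proof of Proposition 1 and Theorem 1

For later use, we allow stage 0 to consist of one or two consecutive runs of $\mathrm{Descent}(c,1)$. Lemma 3 is unaffected. Let $\Gamma\ge0$ be the sum of the terminal quantities $\|y^+-c\|^2/(4\eta)$ of these runs. We prove the proposition with $A-\Gamma$ in place of $A$.

Apply Lemma 2(a) to stage 0, where $d\le1=r$. Apply Lemma 2(b) or 2(c), with $\beta=W\tau$, to each later stage. Part (c) applies when the stopping test fires, since $\|s\|$ grows by at most 1 per round. We collect the terms as follows.

- The terms proportional to $d^2/\eta$ total at most $(K+3)d^2/(2\eta)\le\tau d^2/4$.
- The additive terms total at most $\eta Wn/2+2-\Gamma=A-\Gamma$.
- By Lemma 3, the terms $W\tau[d^2-r_j^2]_+$ from stages that begin before $u$ is paid for total at most $6\epsilon KW\tau d^2=\tau d^2/4$.
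- Suppose that $u$ is paid for. The remaining terms $W\tau[d^2-r_j^2]_+$ total at most $(K-1)W\tau d^2$. The last sum in (4) contributes at most $-\mu n\epsilon^2d^2=-KW\tau d^2$. Together they are at most $-W\tau d^2$.

This proves the bound for initial segments.

Now let the epoch be finished. If the stopping test fired, Lemma 2(c) supplies the further term $-W\tau\|u-v\|^2\le-W\tau\|u-c'\|^2$. If it did not, then $c'=c$ and $u$ is paid for, so the last item supplies the same term. This proves Proposition 1.

For Theorem 1, sum (6) over the epochs. Each negative term cancels the positive quadratic term of the next epoch. Every finished epoch multiplies the elapsed time by at least 3, so there are at most $1+\log T$ epochs. By Lemma 1, the regret including round 1 is at most

$$1+3\big(\kappa/2+A(1+\log T)\big),\qquad\text{where }A=1152K^4W^4/\mu+2.\qquad∎$$

### A.5. Proof of Theorem 2 and Corollary 1

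Here $b$ and $\mu=\lambda/12$ are the true parameters. Let $\ell_*$ be the least level with $\ell_*\ge b$ and $W_{\ell_*}\ge1/\mu$. Write $W_*$ and $\kappa_*$ for its parameters. Since $W_{\ell+1}\le W_\ell^4$, we have

$$W_*\le\max\{(3b)^{3b},\mu^{-4}\}.$$

Let $Z$ denote a quantity bounded by $W_*^{C}$, which may change from line to line. It suffices to bound $\mathcal D(\{2,\dots,T\})$ by $Z(1+\log T)$.

Call an epoch *high* if its level is at least $\ell_*$, and *low* otherwise.

**High epochs.** A high epoch assumes no more curvature than the losses have, so the bounds of Section A.4 apply to it. Define

$$\Phi=\kappa_\ell\, n\|u-c\|^2+P_\ell$$

at the start of the epoch, and let $\Phi'$ be the corresponding value for the next epoch. There are four cases.

1. In an ordinary epoch, $\Gamma\ge A_\ell$. Hence $\mathcal D\le\Phi-\Phi'$.
2. In a promotion, $\Gamma\ge A_\ell+P_{\ell+1}$, so $\mathcal D\le\tau d^2/2-P_{\ell+1}$. The elapsed time grows by a factor at most $K_\ell$, and $K_\ell\kappa_{\ell+1}\le\kappa_\ell/2$. Again $\mathcal D\le\Phi-\Phi'$.
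3. In an epoch cut off by the horizon, $\mathcal D\le\tau d^2/2+A_\ell\le\Phi$.
4. A reset ends at round $n'=K_\ell n$. It contains at least $\lfloor n'/b\rfloor-n\ge n'/(3b)$ curved rounds, and all its iterates satisfy $\|y_t-u\|^2\ge d^2/2-4\eta A_\ell$. Since $4\eta n'=16K_\ell^2/\kappa_\ell\le A_\ell$, Lemma 2(a) gives

$$\mathcal D\le\frac\tau2d^2+A_\ell+A_\ell^2-\frac{\mu n'}{6b}d^2\le\Phi-\frac{\mu n'}{6b}\|u-c\|^2.\tag{8}$$

**Low epochs.** A low epoch that starts after round $n$ has at most $Zn$ rounds. Whether or not it is finished, it satisfies

$$\|y_t-c\|\le\frac Z{\sqrt n},\qquad\sum_t\langle g_t,y_t-c\rangle\le Z,\qquad\Big\|\sum_tg_t\Big\|\le Z\sqrt n.\tag{9}$$

The first bound holds in stage 0 because of the two thresholds and $\eta\le Z/n$. It holds in the later stages because their radii do not exceed the largest stage-0 distance. For the same reason, $\|c'-c\|\le Z/\sqrt n$.

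The second bound is Lemma 2(a) with comparator $c$.

For the third bound, each stage $j\ge1$ contributes at most $2W_\ell\tau r_j+1\le Z\sqrt n$. If the projection is ever active in stage 0, then $Z/\sqrt n+\eta>1$. In that case $n\le Z$, and the epoch has at most $Z$ rounds. Otherwise, each run in stage 0 has gradient sum $(c-y^+)/\eta$, whose norm is at most $Z\sqrt n$.

**Runs of low epochs.** Consider the maximal run of low epochs that follows round 1 or a high reset. It may be empty. Suppose that it has $m$ epochs, occupies the rounds $(t_0,t_1]$, and has initial and final centers $c_0$ and $c_1$. Put $d_1=\|u-c_1\|$. We claim that

$$\mathcal D((t_0,t_1])\le\frac{\mu t_0}{6b}\|u-c_0\|^2-\kappa_*t_1d_1^2+Z(m+1).\tag{10}$$

Every finished epoch other than a promotion at least triples the elapsed time. Promotions do not move the center, and fewer than $\ell_*$ of them occur consecutively in the run. Summing geometric series gives two facts:

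- The center and the iterates of an epoch that starts after round $n$ lie within $Z/\sqrt n$ of $c_1$.
- The sum of $\sqrt n$ over the epochs of the run is at most $C\ell_*\sqrt{t_1}$.

Together with (9), these facts give

$$\sum_{t_0<t\le t_1}\langle g_t,y_t-u\rangle\le Zm+Z\sqrt{t_1}\,d_1\le Z(m+1)+\kappa_*t_1d_1^2.$$

Let $N_H$ be the number of curved rounds in the run. The first fact also gives

$$\mu\sum_{t\in H\cap(t_0,t_1]}\|y_t-u\|^2+\frac{\mu t_0}{6b}\|u-c_0\|^2\ge\Big(\frac{\mu N_H}2+\frac{\mu t_0}{12b}\Big)d_1^2-Z(m+1).$$

By (2), $N_H+2t_0\ge t_1/b$. The coefficient of $d_1^2$ is therefore at least $\mu t_1/(24b^2)\ge2\kappa_*t_1$. Subtracting the second display from the first proves (10).

**Summation.** The negative term in (8) cancels the first term in (10). For the initial run, that first term is at most 1. A run of low epochs is followed either by the end of the game or by an epoch of level exactly $\ell_*$. The negative term in (10) cancels the potential $\Phi$ of that epoch, apart from $P_{\ell_*}\le Z$. The remaining potentials telescope.

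There are $O(1+\log T)$ runs and $O(\ell_*(1+\log T))$ low epochs. The total is thus at most $Z(1+\log T)$, and Lemma 1 proves Theorem 2.

For Corollary 1, at least $\alpha t/2$ of the first $t$ rounds have $\lambda_s\ge\alpha/2$. So the losses are $(\lceil2/\alpha\rceil,\alpha/2)$-curved, and Theorem 2 applies. ∎

### A.6. Proof of Lemma 4

**Step 1: choosing an interval.** Let $t_0$ be a multiple of $4k$ in $[2n,3n]$. Extend the plan to length $t_0$ by curved rounds with target $u_0$. This preserves admissibility and does not decrease the regret against $u_0$.

The expected regret against $u$ is now a quadratic function of $u$, with second derivative at least $-\lambda t_0$. Put $\delta=\sqrt{M/(2\lambda t_0)}$. Take an interval of length $2\delta$ with endpoint $u_0$, on a side where the directional derivative at $u_0$ is nonnegative. Its points lie within $\sqrt{M/(\lambda n)}$ of $u_0$. The expected regret against each of them is at least

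$$V-2\lambda t_0\delta^2=V-M.$$

Let $o$ be the midpoint of this interval. For $0\le j\le k$, call the two points $o\pm\delta\gamma^{-j}$ the *anchors of depth $j$*.

**Step 2: choosing the targets.** Put $t_i=2^{pi}t_0$. For $0\le i<k$, *period $i$* is the set of rounds $(t_i,t_{i+1}]$. It consists of $p$ sweeps, each of which doubles the elapsed time.

A sweep $(t,2t]$ in period $i$ contains one block of consecutive rounds for each anchor of depth greater than $i$, with that anchor as the target. Each anchor of depth at least $i+2$ receives $t/(4k)$ rounds. The two anchors of depth $i+1$ share the rest equally, so each receives at least $t/4$ rounds.

Period $k$ consists of the rounds $(t_k,2t_k]$. These are sign rounds, with an arbitrary sign sequence.

For an anchor $a$, let the *plan of $a$* be the following. After round $t_0$, the rounds with target $a$ are curved, and all other rounds with a target are flat. For a fixed sign sequence, all these plans induce the same distribution of play.

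**Step 3: admissibility.** We show that if $a$ has depth $j$, then its plan is admissible through the end of period $j$.

At the start of a sweep $(t,2t]$ in a period before $j$, the plan has at least $t/(8k)\ge2t/b$ curved rounds. They are supplied by the preceding sweep, or by Step 1 in the case of the first sweep.

At the start of period $j$, the plan has at least $t_j/8\ge2^pt_j/b$ curved rounds. They are supplied by the preceding sweep, or by Step 1 if $j=0$. These suffice for all of period $j$.

**Step 4: the learner's lead grows slowly.** For $t\ge t_0$, define

$$L_t(u)=\mathbb E\sum_{t_0<s\le t}h_s(w_s-u),\qquad U_t(a)=\lambda\,\mathbb E\sum_{\substack{t_0<s\le t\\ s\text{ has target }a}}(w_s-a)^2.$$

The function $L_t$ is affine. Under the plan of $a$, the rounds $(t_0,t]$ add exactly $L_t(a)-U_t(a)/2$ to the expected regret against $a$. If this quantity reaches $2M$ during the admissible range of Step 3, we stop the plan there, and the lemma follows from Step 1.

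Suppose therefore, for a contradiction, that

$$L_t(a)\le2M+U_t(a)/2\tag{11}$$

for every sign sequence, every anchor $a$ of depth $j$, and every $t$ up to the end of period $j$.

Put $B_i=2M\gamma^i$. We prove by induction on $i\le k$ that

$$L_{t_i}(o)\ge-B_i\qquad\text{and}\qquad U_{t_i}(a)\le B_i\ \text{ for all anchors }a.\tag{12}$$

For $i=0$, both $L_{t_0}$ and $U_{t_0}$ vanish. Assume (12) for some $i<k$. During period $i$, consider the affine function

$$F_t(u)=2B_i-L_t(u).$$

The anchors of depth $i$ are not targets in this period. By (11) and (12), $F_t$ is nonnegative at both of them throughout the period. For an anchor $a$ of depth $j>i$, with $\theta=\gamma^{i-j}$, it follows that

$$0\le(1-\theta)F_t(o)\le F_t(a)\le(1+\theta)F_t(o).\tag{13}$$

In a round with target $a$, we have $h_s(w_s-a)=\lambda(w_s-a)^2$. During a block with target $a$, the value $F_t(a)$ therefore decreases by exactly the increase in $U_t(a)$. By (13), the block multiplies $F_t(o)$ by at most $(1+\theta)/(1-\theta)\le e^{3\theta}$.

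The values of $\theta$ over all blocks of the period sum to at most $2p/(\gamma-1)=1/5$. Since $F_{t_i}(o)\le3B_i$ and $e^{3/5}<2$, we have $F_t(o)\le6B_i$ at every block boundary. In particular,

$$L_{t_{i+1}}(o)\ge-4B_i\ge-B_{i+1}.$$

Also, $F_t(a)\le7B_i$ at the start of each block with target $a$, and $F_t(a)$ stays nonnegative. So each of the $p$ such blocks increases $U_t(a)$ by at most $7B_i$. Hence

$$U_{t_{i+1}}(a)\le(1+7p)B_i\le B_{i+1}.$$

This completes the induction.

**Step 5: random signs.** By (11) and (12), for every sign sequence, $L_{2t_k}\le2B_k$ at both anchors of depth $k$. Writing $L'$ for the slope of $L_{2t_k}$, we get

$$L_{2t_k}(o)+\delta\gamma^{-k}|L'|\le2B_k.$$

Average this inequality over independent uniform signs $\sigma_s$. The play $w_s$ does not depend on $\sigma_s$, so the first term averages to $L_{t_k}(o)\ge-B_k$.

The slope $L'$ is a constant minus $X=\sum_s\sigma_s$. By symmetry, $\mathbb E|L'|\ge\mathbb E|X|$. Hölder's inequality gives

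$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge\sqrt{t_k/3}.$$

Therefore

$$\delta\gamma^{-k}\sqrt{t_k/3}\le3B_k=6M\gamma^k.$$

Squaring, and using $\delta^2t_k=2^{pk}M/(2\lambda)$, gives $M\ge(2^p/\gamma^4)^k/(216\lambda)$. This contradicts (7).

So some plan reaches the required regret. Its length lies between $t_0\ge2n$ and $2t_k\le Qn$. ∎

### A.7. Proof of Theorem 3 and Corollaries 2 and 3

Curved rounds with a single target give nonnegative regret, so we may assume that the claimed bound is positive.

Start with $n_0=\lceil2^{pk+1}/\lambda^2\rceil$ curved rounds with target 0. The regret against 0 is nonnegative, and

$$\max(4k,\,50M/\lambda)\le n_0\le Q/\lambda^2.$$

Apply Lemma 4 repeatedly. The length at least doubles each time, so the distances $\sqrt{M/(\lambda n)}$ sum to at most

$$\frac{1}{\sqrt{50}\,(1-2^{-1/2})}<\frac12.$$

All the required intervals therefore lie in $S$. At least $\lfloor\log_Q(\lambda^2T)\rfloor-1$ applications fit within $T$ rounds. Fill the remaining time with curved rounds whose target is the last comparator. These rounds preserve admissibility and do not decrease the regret. This proves Theorem 3.

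For Corollary 2, take $k=\lfloor b/16\rfloor$ and $p=\lfloor\log_2b\rfloor-3$. As $b\to\infty$, both $\lambda M$ and $Q$ are $b^{(1/16-o(1))b}$. The assumption on $T$ gives $\lambda^2T\ge\sqrt T\ge b^b$. For large $b$, it follows that

$$\lfloor\log_Q(\lambda^2T)\rfloor-1\ge\frac{\log T}{4b\log b}.$$

This gives the lower bound. The upper bound is Theorem 1.

The first part of Corollary 3 follows from Theorem 1, since $b\log b=o(\log T)$. For the second part, put $\xi=\log T/\log\log T$ and take

$$p=\lfloor\log_2\xi\rfloor,\qquad k=\Big\lfloor\frac{\log_2(\sqrt T/6)}p\Big\rfloor=\big(\tfrac12+o(1)\big)\xi.$$

For large $T$, the assumption $b\ge9\xi$ ensures that $16k\le b$ and $2^{p+3}\le b$. Since $Q\le\sqrt T$, Theorem 3 gives

$$\mathcal V_T(b,1)\ge M\ge\frac{\sqrt T}{1800\cdot2^p\gamma^{4k}}=T^{1/2-o(1)}.$$

The last step uses $k\log\gamma=O(\xi\log\log\log T)=o(\log T)$. Online gradient descent supplies the matching upper bound $O(\sqrt T)$. ∎
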